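\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\N}{{\bf N}}
\newcommand{\Fq}{{\bf F}_q}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{Increments of Random Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The {\it increments} of a matroid on $\N=\{1,2,\ldots\}$ record which elements lie outside the
span of their predecessors. Partitions are a special case, and Nacu proved that among
exchangeable partitions, independence of the increments characterizes the Chinese Restaurant
Process. We find all exchangeable random matroids on $\N$ with independent increments. They form
three families: uniform matroids whose rank takes at most two consecutive values; Chinese
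restaurants with an extra table of loops; and uniform samples from vector or affine spaces of a
specified random dimension over a finite field $\Fq$, where in rank $3$ any plane of order $q$ is
allowed. No representability is assumed. One consequence is that, in the third family, the law of
the increments determines the law of the matroid if and only if the projective plane of order
$q$ is unique.
\end{abstract}

\section{Introduction}

The increments of a partition are the indicators of the least elements of its blocks.
Nacu~\cite{N} showed that their law determines the law of a partially exchangeable partition. He
deduced that an exchangeable partition with independent increments must be a Chinese Restaurant
Process CRP($\theta$), $0\le\theta\le\infty$; see~\cite{P2} for background.

An increment says whether an element is new, and in a partition an element fails to be new only by
repeating an earlier one. In other settings there are more ways to fail: a vector may be a linear
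combination of earlier vectors, or an edge may close a cycle with earlier edges. Matroids cover all
these cases. We ask which exchangeable matroids have independent increments.

We follow the terminology of~\cite{O}. A matroid on $\N$ is a family of finite sets, called
independent, that restricts to a matroid on each $[n]=\{1,\ldots,n\}$. We write $\rho(A)$ for the
rank of $A$ and $\cl(A)$ for its closure, or span. Closed sets are {\it flats}, and flats of rank
$1,2,3$ are {\it points}, {\it lines} and {\it planes}. A {\it hyperplane} is a maximal proper
flat. A {\it circuit} is a minimal dependent set. An element that forms a circuit by itself is a
{\it loop}, and two elements that form a circuit are {\it parallel}.

\begin{Definition}
A random matroid $M$ on $\N$ is {\bf exchangeable} if permutations of $\N$ preserve its law. Its
{\bf increments} are
$$X_n=\rho([n])-\rho([n-1]),\qquad n\ge1 .$$
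We put $u_n=P(X_n=1)$, and write $R=\sum_n X_n$ for the rank of $M$.
\end{Definition}

A partition is the same thing as a matroid in which every circuit has two elements: the blocks are
the parallel classes, and $\rho(A)$ counts the blocks that meet $A$. The $X_n$ are then the
increments of~\cite{N}.

We now describe three families of examples. For a prime power $q$ and $\theta>0$, let $\pi_\theta$
be the probability distribution on $\{0,1,2,\ldots\}$ with
\begin{equation}\label{pi}
\pi_\theta(d)\ \propto\ \theta^d q^{-d(d-1)/2}\Big/\prod_{i=1}^d(1-q^{-i}).
\end{equation}

\begin{Definition}\label{fam}
{\rm (i)} $M$ is of {\bf uniform type} if $R\in\{r,r+1\}$ for some fixed integer $r\ge0$, and the
independent sets are the sets with at most $R$ elements.

{\rm (ii)} $M$ is of {\bf restaurant type}, with parameters $\alpha,\beta\ge0$, if it grows by the
following rule. When there are $\ell$ loops so far, the next element becomes a loop with weight
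$\alpha+\beta\ell$, joins a given parallel class of size $k$ with weight $\beta k$, and starts a new
class with weight $1$. There are no circuits with more than two elements.

{\rm (iii)} $M$ is of {\bf field type}, with parameters a prime power $q$, $\theta>0$ and
$\tau\in[0,1]$, if it is obtained as follows. With probability $1-\tau$, pick $d$ from $\pi_\theta$
and take the linear dependence matroid of an i.i.d.\ uniform sequence in $\Fq^d$. With probability
$\tau$, pick $d$ from $\pi_{\theta/q}$ and take the affine dependence matroid of such a sequence.

In rank $3$ we allow a modification of {\rm (iii)}. In the linear case, each element is a loop with
probability $q^{-3}$ and otherwise a uniform point of the plane $PG(2,q)$. This plane may be replaced
by a random projective plane of order $q$, with any law. In the affine case, $AG(2,q)$ may likewise
be replaced by a random affine plane of order $q$.
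\end{Definition}

Our main result is that there are no other examples:

\begin{Theorem}\label{main}
An exchangeable random matroid on $\N$ has independent increments if and only if it is, in law, of
uniform, restaurant or field type. For the restaurant type,
$$u_n=1/(1+\alpha+(n-1)\beta).$$
For the field type,
\begin{equation}\label{fieldu}
u_1=\tau+(1-\tau)\frac{\theta}{1+\theta},\qquad \frac{u_n}{1-u_n}=\theta q^{1-n}\quad(n\ge2).
\end{equation}
\end{Theorem}

CRP($\theta$) is the restaurant with $\alpha=0$, $\beta=1/\theta$. The hypothesis of the theorem
mentions no field, and does not ask that the matroid have finitely many points. Yet if the increments
are independent, with all $u_n>0$ and $\sum u_n<\infty$, then from $n=2$ on the odds must decrease
by a constant factor, and this factor must be a prime power.

We also find exactly when Nacu's uniqueness theorem extends to these matroids:

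\begin{Theorem}\label{unique}
Let $M$ be an exchangeable matroid on $\N$ with independent increments. If $M$ is of uniform or
restaurant type, the law of its increments determines its law among exchangeable matroids on $\N$. If
$M$ is of field type with parameter $q$, this is so if and only if every projective plane of order
$q$ is isomorphic to $PG(2,q)$.
\end{Theorem}

Hence uniqueness holds for $q\le8$ and fails for $q=9$.

The linear example in (iii) is known. Its increments form the $q$-Bernoulli process of
Kerov~\cite{K}. Gnedin and Olshanski~\cite[Sections 4 and 5]{GO} computed the mixing
distribution~(\ref{pi}), and classified the random subspaces over $\Fq$ that are invariant under the
infinite general linear group. There the field and the linear symmetry are given in advance. Our
contribution is the converse, starting from permutation symmetry alone.

Theorem~\ref{main} also has deterministic relatives, in which projective geometries emerge from a
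homogeneity assumption. These are the work of Doubilet, Rota and Stanley~\cite{DRS} on lattices of
binomial type, and the classification of varieties of matroids by Kahn and Kung~\cite{KK}. An interval
of binomial type has equally many points and hyperplanes, and Lemma~\ref{modular} below rests on an
averaged form of this symmetry.

We will use three classical theorems about a finite simple matroid $G$. Recall that $G$ is
{\it modular} if $\rho(F)+\rho(F')=\rho(F\cup F')+\rho(F\cap F')$ for all flats $F,F'$.

\begin{itemize}
\item[(G)] (Greene~\cite{G}.) If $G$ has rank at least $2$, it has at least as many hyperplanes as
points, with equality if and only if it is modular.
\item[(V)] (Birkhoff, Veblen and Young; see~\cite[Sections 6.1 and 6.9]{O}.) If $G$ is modular,
each of its connected components of rank at least $4$ is a projective geometry over a finite field.
Also, if $G$ has rank at least $4$ and all its planes are projective planes, then its points and lines
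are those of a projective space over a finite field.
\item[(S)] (Sasaki~\cite{S}, Lenz~\cite{L}; see also~\cite{B}.) Call two lines parallel if they are
equal, or coplanar and disjoint. If $G$ has rank at least $4$, all its planes are affine planes, and
parallelism is transitive, then its points, lines and planes are those of an affine space over a
finite field.
\end{itemize}

Unlike the results of~\cite{N}, Theorem~\ref{main} needs an infinite ground set; we give an example
in Section~\ref{last}. We leave open the description of exchangeable matroids on $[n]$ with
independent increments.

\section{The Partition of a Matroid}

Let $M$ be any exchangeable matroid on $\N$. The sequence $u_n$ is non-increasing, since
$u_{n+1}\le P(n+1\notin\cl\{2,\ldots,n\})=u_n$. For a finite set $I$, the indicators of the events
$n\in\cl(I)$, $n\notin I$, are exchangeable. So almost surely every flat $F$ of finite rank has an
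asymptotic frequency $s(F)$.

Let $a_1<a_2<\ldots$ be the indices with $X_n=1$, and let $a_0=0$. For finite $j\le R$ put
$$F_j=\cl\{a_1,\ldots,a_j\},\qquad s_j=s(F_j).$$
Thus $F_0$ is the set of loops, and $a_j$ is the least element outside $F_{j-1}$. Let $\Pi$ be the
partition of $\{0,1,2,\ldots\}$ with blocks
$$\{0\}\cup F_0,\quad F_1\setminus F_0,\quad F_2\setminus F_1,\quad\ldots$$
Its increments are $1,X_1,X_2,\ldots$. A random partition is {\it partially exchangeable} if, on every
initial segment, the probability of each outcome is a function of its block sizes in order of
appearance.

\begin{Lemma}\label{pe}
$\Pi$ is partially exchangeable. The law of $(X_n)$ determines the law of $\Pi$, and hence the joint
law of $R$ and the $s_j$. For $r\ge0$ and $0=n_0<n_1<\ldots<n_r$,
\begin{equation}\label{geo}
P(R=r,\ a_1=n_1,\ldots,a_r=n_r)
=E\Big[1_{R=r}\prod_{j=1}^r s_{j-1}^{\,n_j-n_{j-1}-1}(1-s_{j-1})\Big].
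\end{equation}
Moreover $s_j<1$ for all $j<R$, almost surely.
\end{Lemma}

\begin{proof}
Consider a partition of $\{0,\ldots,n\}$ with blocks $\{0\}\cup A_0,A_1,\ldots,A_k$ in order of
appearance. It is the restriction of $\Pi$ exactly when, for each $j$, the set $A_0\cup\ldots\cup A_j$
is a flat of rank $j$ in the restriction of $M$ to $[n]$. By exchangeability, the probability of this
depends only on $(|A_0|,\ldots,|A_k|)$. The second assertion now follows from the uniqueness theorem
\cite[Theorem 1]{N}, applied for each $n$.

By Pitman's representation~\cite[Theorem 6]{P1}, a partially exchangeable partition grows as follows,
conditionally on all its block frequencies. The next element joins each existing block with
probability equal to the frequency of that block, and otherwise starts a new block. So, given the
frequencies, the gaps $a_j-a_{j-1}$ are independent geometric variables with success probabilities
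$1-s_{j-1}$, and $R$ is the first $j$ with $s_j=1$ (infinite if there is none). This gives the
remaining assertions.
\end{proof}

\begin{Proposition}\label{examples}
The matroids of Definition~\ref{fam} are exchangeable and have independent increments, with $u_n$ as
in Theorem~\ref{main}.
\end{Proposition}

\begin{proof}
Exchangeability is clear in (i) and (iii). In (i) at most one increment is random. In (ii), an outcome
on $[n]$ with $\ell$ loops and classes of sizes $k_1,k_2,\ldots$ has probability
$$\prod_{i=0}^{\ell-1}(\alpha+\beta i)\ \prod_j\beta^{k_j-1}(k_j-1)!\ \Big/\
\prod_{i=0}^{n-1}(1+\alpha+\beta i),$$
so $M$ is exchangeable. Whatever the past, $n$ starts a class with probability
$1/(1+\alpha+(n-1)\beta)$.

In the linear case of (iii), $R=d$ and $s_j=q^{j-R}$. By~(\ref{pi}) and~(\ref{geo}), the probability
that the ones occur exactly at $n_1,\ldots,n_r$ is proportional to
$$\theta^r q^{-r(r-1)/2}\,q^{-\sum_j(n_j-j)}=\prod_{j=1}^r\theta q^{1-n_j}.$$
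So the increments are independent, with odds $\theta q^{1-n}$. In the affine case $X_1=1$. If
$v_1,v_2,\ldots$ is the sample, then $X_2,X_3,\ldots$ are the linear increments of the i.i.d.\ uniform
vectors $v_2-v_1,v_3-v_1,\ldots$. They are therefore independent, again with odds $\theta q^{1-n}$.
Since $(X_n)_{n\ge2}$ has the same law in both cases, mixing the cases preserves independence and
gives~(\ref{fieldu}). Finally, a change of plane in rank $3$ does not affect the $s_j$, so
by~(\ref{geo}) it does not affect the law of the increments.
\end{proof}

Matroids with finitely many points have a simple description. A {\it weighted geometry} $L$ is a
simple matroid $G$ on some $[k]$, $k\ge0$, together with weights $p_0\ge0$ and $p_1,\ldots,p_k>0$ that
sum to $1$. To sample from $L$, we let the elements of $\N$ independently become a loop with
probability $p_0$, or a parallel copy of the point $i$ with probability $p_i$. The flats of the sample
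correspond to the flats $F$ of $G$, and $s(F)=p_0+\sum_{i\in F}p_i$.

\begin{Lemma}\label{paint}
An exchangeable matroid on $\N$ that almost surely has finitely many points is a sample from a random
weighted geometry.
\end{Lemma}

\begin{proof}
Number the points in uniformly random order, and let $G$ be the resulting simple matroid. Let $\xi_n$
be the number of the point $\cl\{n\}$, with $\xi_n=0$ for a loop. Given $G$, the sequence $(\xi_n)$ is
exchangeable. By de Finetti's theorem it is i.i.d.\ given $G$ and its frequencies. Every value that
occurs has positive frequency.
\end{proof}

\section{Matroids with Independent Increments}

This section contains the main step of the proof:

\begin{Proposition}\label{core}
Let $M$ be an exchangeable matroid on $\N$ with independent increments. Suppose that $0<u_n<1$ for
all $n$, and that $u_n=O(n^{-2})$. Then $M$ almost surely has finitely many points, and there are a
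prime power $q$ and $\theta>0$ such that the odds $o_n=u_n/(1-u_n)$ satisfy
$$o_1\ge\theta,\qquad o_n=\theta q^{1-n}\quad(n\ge2).$$
\end{Proposition}

We assume its hypotheses throughout the section. Then $R<\infty$ almost surely, and
$Z=\prod_n(1-u_n)$ is positive. The left side of~(\ref{geo}) equals $Zo_{n_1}\cdots o_{n_r}$. Define a
finite measure on $[0,1)$ by $\lambda(B)=P(R=1,\,s_0\in B)/Z$. The case $r=1$ of~(\ref{geo}) reads
\begin{equation}\label{odds}
o_n=\int y^{n-1}(1-y)\,\lambda(dy).
\end{equation}
We have to show that on $(0,1)$ the measure $\lambda$ is concentrated at the reciprocal of a prime
power. First we express the law of the frequencies in every rank through $\lambda$. Griffiths and
Span\`o~\cite{GS} found a related product structure for Gibbs partitions conditioned on their
increments.

\begin{Lemma}
Let $r\ge1$. For every measurable $g\ge0$,
\begin{equation}\label{product}
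E\Big[1_{R=r}\,g(s_0,\ldots,s_r)\prod_{j=1}^r(1-s_{j-1})\Big]
=Z\int g(t_0,\ldots,t_r)\prod_{j=1}^r(t_j-t_{j-1})\ \lambda^{\otimes r}(dy),
\end{equation}
where $t_j=y_{j+1}\cdots y_r$ and $t_r=1$.
\end{Lemma}

\begin{proof}
Both sides integrate $g$ against finite measures on $[0,1]^r\times\{1\}$, so it is enough to take
$g=\prod_j t_{j-1}^{e_j}$ with integers $e_j\ge0$. Put $n_j=j+e_1+\ldots+e_j$. By~(\ref{geo}), the
left side is $Z\prod_j o_{n_j}$. Since $t_j-t_{j-1}=t_j(1-y_j)$, the integrand on the right is
$\prod_j y_j^{n_j-1}(1-y_j)$. Now apply~(\ref{odds}).
\end{proof}

\begin{Lemma}\label{finite}
$M$ almost surely has finitely many points.
\end{Lemma}

\begin{proof}
Condition on $R=r\ge1$; this preserves exchangeability. Give the loops the label $0$, and give the
parallel classes independent uniform labels in $(0,1)$. The labels of $1,2,\ldots$ are exchangeable,
so they are i.i.d.\ given a random measure $\eta$, and $\eta\{0\}=s_0<1$. The label of $a_1$ is drawn
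from $\eta$ conditioned on $(0,1)$, and its $\eta$-mass is $s_1-s_0$.

Taking $g=1_{t_0=t_1}$ in~(\ref{product}) shows that $s_1>s_0$ almost surely. Hence $\eta$ is purely
atomic. The number $W$ of points of $M$ is the number of non-zero atoms of $\eta$, so
$$W=E\big[(1-s_0)/(s_1-s_0)\mid\eta\big].$$
Now apply~(\ref{product}) with $g=(t_1-t_0)^{-1}\prod_{j=2}^r(1-t_{j-1})^{-1}$, set to $0$ where this
is undefined. Since $t_j-t_{j-1}\le1-t_{j-1}$, we get
$E[1_{R=r}W]\le Z\lambda([0,1))^r<\infty$.
\end{proof}

So $M$ is a sample from a random weighted geometry $L=(G,p)$. A {\it flag} in a geometry of rank $r$
is a chain of flats $\Phi=(\Phi_0,\ldots,\Phi_r)$ with $\rho(\Phi_j)=j$. We attach to it the numbers
$$t_j=s(\Phi_j),\qquad y_j=t_{j-1}/t_j,$$
and call $y_1,\ldots,y_r$ its {\it ratios}. Given $L$, the flag $(F_0,\ldots,F_r)$ equals $\Phi$ with
probability $\prod_j(t_j-t_{j-1})/(1-t_{j-1})$. For $f\ge0$, take
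$g=1_{t_0>0}\,f(y)/\prod_j(t_j-t_{j-1})$ in~(\ref{product}). We obtain
\begin{equation}\label{flags}
E\Big[1_{R=r,\ s_0>0}\sum_\Phi f(y_1,\ldots,y_r)\Big]=Z\int_{(0,1)^r}f\,d\lambda^{\otimes r}.
\end{equation}

Since $o_2>0$, the restriction of $\lambda$ to $(0,1)$ is not zero. Let $\nu$ be this restriction,
normalized to be a probability measure. Let $Q_r$ be the probability measure on pairs $(L,\Phi)$ with
$$Q_r(B)\ \propto\ E\Big[1_{R=r,\ s_0>0}\sum_\Phi 1_B(L,\Phi)\Big].$$
By~(\ref{flags}) it is well defined, and it has two properties:
\begin{itemize}
\item[(a)] The ratios $y_1,\ldots,y_r$ are i.i.d.\ with law $\nu$.
\item[(b)] Given $L$, the flag $\Phi$ is uniform among all flags of $G$.
\end{itemize}
For the rest of the section, expectations refer to $Q_r$.

\begin{Lemma}\label{modular}
For $r\ge2$, the geometry $G$ is $Q_r$-almost surely modular.
\end{Lemma}

\begin{proof}
Let $K\subset K'$ be flats whose ranks differ by $r-1$. To a maximal chain
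$K=K_0\subset\ldots\subset K_{r-1}=K'$ assign the number
$$\prod_{j=1}^{r-1}\frac{s(K_j)-s(K_{j-1})}{s(K')-s(K_{j-1})}.$$
This is a fixed function $h$, with values in $[0,1]$, of the $r-1$ ratios $s(K_{j-1})/s(K_j)$. Given
$K_{j-1}$, the possible sets $K_j\setminus K_{j-1}$ partition $K'\setminus K_{j-1}$. So these numbers
sum to $1$ over the chains from $K$ to $K'$. Grouping the flags by $\Phi_{r-1}$, or by $\Phi_1$, gives
$$\sum_\Phi h(y_1,\ldots,y_{r-1})=\#\text{hyperplanes},\qquad
\sum_\Phi h(y_2,\ldots,y_r)=\#\text{points}.$$
By (b) and then (a),
$$E\Big[\frac{\#\text{hyperplanes}-\#\text{points}}{\#\text{flags}}\Big]
=Eh(y_1,\ldots,y_{r-1})-Eh(y_2,\ldots,y_r)=0.$$
The lemma follows from (G).
\end{proof}

A modular geometry may be a direct sum of many components. We show next that in high rank one
component dominates. The reason is that by (a) the steps of $\Phi$ come nearly in increasing order of
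weight, while by (b) steps from different components are shuffled at random.

The flats of $G$ are the unions of flats of its components. So a flag of $G$ amounts to a flag in each
component, together with a word $c_1\ldots c_r$, where $c_j$ is the component that grows at the $j$-th
step. The number of occurrences of each component in the word is its rank. By (b), the word is uniform
given $L$ and the flags in the components.

\begin{Lemma}\label{giant}
$Q_r(c_1=c_2=c_3=c_4)\to1$ as $r\to\infty$.
\end{Lemma}

\begin{proof}
By~(\ref{odds}), $\int y^n\lambda(dy)=\sum_{k>n}o_k=O(1/n)$. Since $(1-1/n)^n\ge1/4$ for $n\ge2$, it
follows that $\nu([1-1/n,1))=O(1/n)$. Let $D=\lceil r^{1/4}\rceil$. Let $S$ be the event that
$1-y_j\ge r^{-2}$ for all $j$, and that every product of $D$ consecutive ratios is less than $r^{-2}$.
By (a) and Markov's inequality,
$$Q_r(S^c)\le O(1/r)+r^3\Big(\int y\,\nu(dy)\Big)^D\longrightarrow0 .$$
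Call $x_j=t_j-t_{j-1}$ the weight of the $j$-th step. On $S$, whenever $j\ge i+D$,
\begin{equation}\label{sorted}
x_i\le t_{j-D}<r^{-2}t_j\le(1-y_j)t_j=x_j .
\end{equation}

Condition on $L$ and on the flags in the components. This fixes the $r$ steps and their weights, and
leaves only the word random. Let $k=\lfloor r/2\rfloor$, and let $T$ be the set of the $k$ lightest
steps, with ties broken without reference to the word. By~(\ref{sorted}), on $S$ the first $k-D$ steps
of $\Phi$ all belong to $T$.

Fix $0<\varepsilon<1/3$, and suppose that every component has rank at most $(1-\varepsilon)r$. Then
some union $A$ of components has rank $r_A\in[\varepsilon r,(1-\varepsilon)r]$: take a single component
of rank at least $\varepsilon r$ if there is one, and otherwise add components until the rank reaches
$\varepsilon r$. Let $H$ be the number of the first $k$ steps of $\Phi$ that come from $A$. On $S$, it
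differs by at most $D$ from the number of steps of $T$ that come from $A$, which is fixed by the
conditioning. But $H$ is hypergeometric, and by Stirling's formula each of its values $i$ has
probability
$$\binom{r_A}{i}\binom{r-r_A}{k-i}\Big/\binom rk\le C_\varepsilon r^{-1/2}.$$
Hence the probability that no component has rank above $(1-\varepsilon)r$ is at most
$Q_r(S^c)+(2D+1)C_\varepsilon r^{-1/2}$, which tends to $0$.

If a component does have rank above $(1-\varepsilon)r$, then $c_1,\ldots,c_4$ all equal it with
conditional probability at least $1-4\varepsilon$. Since $\varepsilon$ is arbitrary, we are done.
\end{proof}

\begin{Lemma}\label{mass}
$\nu$ is the point mass at $1/q$ for some prime power $q$.
\end{Lemma}

\begin{proof}
Let $r\ge4$. For $j=1,3$, let $N_j$ be the number of flats strictly between $\Phi_{j-1}$ and
$\Phi_{j+1}$. If $c_1=\ldots=c_4$, then $\Phi_4$ lies in a component of rank at least $4$. By
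Lemma~\ref{modular} and (V), this component is a projective geometry over a finite field. So
Lemma~\ref{giant} gives
\begin{equation}\label{same}
Q_r(N_1=N_3,\text{ and }N_1-1\text{ is a prime power})\to1 .
\end{equation}

For $j=1,3$ put
$$z_j=y_jy_{j+1}=\frac{t_{j-1}}{t_{j+1}},\qquad
V_j=\frac{t_j-t_{j-1}}{t_{j+1}-t_{j-1}}=\frac{y_{j+1}-z_j}{1-z_j}.$$
Given $L$ and the other flats of the flag, $\Phi_j$ is uniform among $N_j$ choices. The corresponding
sets $\Phi_j\setminus\Phi_{j-1}$ partition $\Phi_{j+1}\setminus\Phi_{j-1}$. Therefore
\begin{equation}\label{mean}
E[V_j\mid L,\ (\Phi_i)_{i\ne j}]=1/N_j .
\end{equation}
Both $z_1$ and $z_3$ are functions of $L,\Phi_0,\Phi_2,\Phi_4$. Using~(\ref{mean}) and then (a),
$$E[1/N_j\mid z_1,z_3]=E[V_j\mid z_1,z_3]=\psi(z_j),$$
where $\psi(z)=E[V_1\mid z_1=z]$ depends on $\nu$ but not on $r$. Hence
$$E|\psi(z_1)-\psi(z_3)|\le Q_r(N_1\ne N_3).$$
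The left side does not depend on $r$, so by~(\ref{same}) it is zero. As $z_1$ and $z_3$ are
independent, $\psi(z_1)$ is almost surely a constant $\kappa$, and $0<\kappa<1$.

It follows that $E[(y_2-z_1)z_1^n]=\kappa E[(1-z_1)z_1^n]$ for $n\ge0$. In terms of the moments
$\mu_n$ of $\nu$, this says
$$\mu_{n+1}(\mu_n-\mu_{n+1})=\kappa(\mu_n^2-\mu_{n+1}^2).$$
Since $\mu_n>\mu_{n+1}$, we get $\mu_{n+1}/\mu_n=\kappa/(1-\kappa)$ for all $n$. In particular
$\mu_2=\mu_1^2$, so $\nu$ is the point mass at $1/q$ for some real $q>1$. Then $V_1=1/(q+1)$, so
$N_1=q+1$ by~(\ref{mean}). By~(\ref{same}), $q$ is a prime power.
\end{proof}

Now~(\ref{odds}) gives, with $\theta=(1-1/q)\lambda\{1/q\}$,
\begin{equation}\label{final}
o_1=\theta+\lambda\{0\},\qquad o_n=\theta q^{1-n}\quad(n\ge2).
\end{equation}
Together with Lemma~\ref{finite}, this proves Proposition~\ref{core}. \qed

\section{Proof of Theorem~\ref{main}}

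We will need to recognize projective and affine geometries from the sizes of their flats. This is
classical, and we include the reduction to (V) and (S).

\begin{Lemma}\label{sizes}
Let $q$ be a prime power and $G$ a finite simple matroid of rank $r$.
\begin{itemize}
\item[(i)] Suppose that for $1\le j\le r$ every flat of rank $j$ has $(q^j-1)/(q-1)$ points. Then $G$
is a projective plane of order $q$ if $r=3$, and is $PG(r-1,q)$ otherwise.
\item[(ii)] Suppose that for $1\le j\le r$ every flat of rank $j$ has $q^{j-1}$ points. Then $G$ is an
affine plane of order $q$ if $r=3$, and is $AG(r-1,q)$ otherwise.
\end{itemize}
\end{Lemma}

\begin{proof}
The cases $r\le2$ are trivial. Under either hypothesis, each point of a plane lies on $q+1$ lines of
that plane. A line of the plane that avoids the point meets all of them in (i), and all but one in
(ii). So the planes are projective in (i) and affine in (ii). This settles $r=3$, and we assume
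$r\ge4$.

In (i), the points and lines are those of a projective space by (V), and the field has $q$ elements.
Each flat is a subspace, and its size shows that its linear rank equals its rank in $G$. So the linear
rank of any set is at most its rank in $G$. Conversely, each element of an independent set of $G$ lies
outside a subspace containing the others, so the set is linearly independent. Thus the two rank
functions agree.

In (ii), contracting a point and simplifying gives a matroid that satisfies (i). Hence two distinct
planes that lie in a flat of rank $4$ and share a point must share a line. Let $l_1\parallel l_2$ and
$l_2\parallel l_3$ be three distinct lines. If they lie in one plane, then $l_1\parallel l_3$.
Otherwise choose $e\in l_3$ outside the plane $F=\cl(l_1\cup l_2)$. The planes $\cl(l_1\cup\{e\})$ and
$\cl(l_2\cup\{e\})$ meet in a line $l$ through $e$. They meet $F$ in the disjoint lines $l_1$ and
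$l_2$, so $l$ misses $F$. Hence $l$ is parallel to both $l_1$ and $l_2$. The parallel to $l_2$ through
$e$ is unique, so $l=l_3$, and parallelism is transitive. By (S), the points, lines and planes are
those of an affine space over $\Fq$. Each flat is then an affine subspace, and the rank functions agree
as in (i).
\end{proof}

Proposition~\ref{examples} gives one direction of Theorem~\ref{main}. For the other, let $M$ be
exchangeable with independent increments.

\medskip
\noindent{\it The uniform type.} Suppose $u_n=0$ for some $n$. Then $X_k=0$ for all $k\ge n$, so $R$ is
finite and all the $a_j$ are less than $n$. By~(\ref{geo}) this forces $s_j=0$ for $j<R$, and hence
$a_j=j$ for $j\le R$. So $[R]$ is a basis, and by exchangeability so is every set of size $R$. Also
$X_j=1_{R\ge j}$. Let $r$ be the least possible value of $R$. Then $P(X_{r+1}=0)>0$, while
$P(X_{r+1}=0,\,X_{r+2}=1)=0$. By independence $u_{r+2}=0$, and $M$ is of uniform type.

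\medskip
\noindent{\it The restaurant type.} From now on all $u_n$ are positive. As in the proof
of~\cite[Theorem 2]{N}, we look at sequences of increments with a single zero. For $j\le n$ let
$$w_{n,j}=P([j]\text{ is the only circuit contained in }[n])\,/\,(u_1\cdots u_n).$$
The only zero among $X_1,\ldots,X_n$ is $X_i$ exactly when $[n]$ contains a unique circuit and the
largest element of that circuit is $i$. By independence and exchangeability,
\begin{equation}\label{circ}
\frac{1-u_i}{u_i}=\sum_{j=1}^i\binom{i-1}{j-1}w_{n,j},\qquad 1\le i\le n.
\end{equation}
This system is triangular, so $w_{n,j}=w_j$ does not depend on $n$. Taking $n=j$, we see that $w_j>0$
if and only if circuits of size $j$ occur with positive probability.

Suppose $w_j=0$ for all $j\ge3$. By~(\ref{circ}), the increments have the same law as those of the
restaurant with $\alpha=w_1$, $\beta=w_2$. A matroid with no circuits of size above two is determined by
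$\Pi$, whose blocks give the loops and the parallel classes. By Lemma~\ref{pe}, $M$ is of restaurant
type.

\medskip
\noindent{\it The field type.} In the remaining case $w_j>0$ for some $j\ge3$, and~(\ref{circ}) gives
$u_n=O(n^{-2})$. We claim that~(\ref{fieldu}) holds for some prime power $q$, some $\theta>0$ and some
$\tau\in[0,1]$. If $u_1<1$, this is Proposition~\ref{core}.

Suppose $u_1=1$, and let $m\ge2$ be the first index with $u_m<1$. For a set $I$ of size $m-1$, the
contraction $M/I$ is the matroid on $\N\setminus I$ with rank function $\rho(A\cup I)-\rho(I)$. It is
exchangeable, and its increments are distributed as $X_m,X_{m+1},\ldots$. So
Proposition~\ref{core} applies to it. Hence almost surely, for every such $I$, there are only finitely
many flats of the form $\cl(I\cup\{e\})$.

By independence, the event $R\ge2m-1$ has positive probability. On this event fix a basis $B$, which is
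finite. There are no loops, so for any $e$ there is $b\in B$ such that $(B\setminus\{b\})\cup\{e\}$ is a
basis. Choose disjoint sets $I,J\subset B\setminus\{b\}$ of size $m-1$. The flats $\cl(I\cup\{e\})$ and
$\cl(J\cup\{e\})$ have rank $m$, and their union has rank $2m-1$. By submodularity,
$$\cl\{e\}=\cl(I\cup\{e\})\cap\cl(J\cup\{e\}).$$
There are finitely many possibilities for the right side. So $M$ has finitely many points on the event
$R\ge2m-1$. In particular parallel elements occur with positive probability, so $u_2<1$ and $m=2$.

Now apply Lemma~\ref{paint} conditionally on $R=3$. On that event $\cl\{1\}$ has positive frequency. In
other words, the loops of $M/\{1\}$ have positive frequency whenever its rank is $2$.
Apply~(\ref{product}) to $M/\{1\}$, with $r=2$ and $g=1_{t_0=0}$. It shows that the measure $\lambda$ of
this matroid satisfies
$$\lambda\{0\}\int y(1-y)\,\lambda(dy)=0,$$
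so $\lambda\{0\}=0$. By~(\ref{final}), the odds of $X_2,X_3,\ldots$ form a geometric sequence with ratio
$1/q$. This is~(\ref{fieldu}) with $\tau=1$, and the claim is proved.

It remains to identify $M$. By Lemma~\ref{pe}, $(R,s_0,s_1,\ldots)$ has the same law as for the field
type with these parameters. Thus $s_j=q^{j-R}$ for $1\le j\le R$. With probability $1-\tau$ we have
$s_0=q^{-R}$, and then $R$ has law $\pi_\theta$. With probability $\tau$ we have $s_0=0$, and then $R-1$
has law $\pi_{\theta/q}$.

When $[j]$ is independent, its closure is $F_j$. By exchangeability, almost surely every flat of rank
$j\ge1$ therefore has frequency $q^{j-R}$. So all parallel classes have the same positive frequency
$q^{1-R}-s_0$, and there are finitely many of them. By Lemma~\ref{paint}, $M$ is a sample from a random
geometry with loop weight $s_0$ and equal weights on the points. In this geometry a flat of rank $j\ge1$
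has
$$\frac{q^{j-R}-s_0}{q^{1-R}-s_0}$$
points. This equals $(q^j-1)/(q-1)$ if $s_0=q^{-R}$, and $q^{j-1}$ if $s_0=0$. By Lemma~\ref{sizes}, $M$
is of field type. \qed

\section{Uniqueness and Other Consequences}\label{last}

\begin{proof}[Proof of Theorem~\ref{unique}]
The sequence $u_n$ is eventually zero for the uniform type, has infinite sum for the restaurant type,
and is positive and summable for the field type. So it determines the type, and it clearly determines
the parameters. By Theorem~\ref{main}, the only remaining freedom is the law of the planes in rank $3$
for the field type.

Every affine plane is a projective plane of the same order with one line deleted, and the automorphisms
of $PG(2,q)$ are transitive on lines. So if the projective plane of order $q$ is unique, the affine plane
is unique too, and no freedom remains. If there is a second projective plane, deleting a line from it
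gives an affine plane other than $AG(2,q)$. Rank $3$ has positive probability, and the plane can be
recovered from $M$ by simplification. So for every $\theta$ and $\tau$ we obtain two different laws for
$M$ with the same law of increments.
\end{proof}

For real vectors, only the first two families can occur:

\begin{Corollary}
Let $v_1,v_2,\ldots$ be an infinite exchangeable sequence in a separable real Hilbert space. If the
events $\{v_n\in\operatorname{span}(v_1,\ldots,v_{n-1})\}$, $n\ge1$, are independent, then the linear
dependence matroid of the sequence is of uniform or restaurant type.
\end{Corollary}

\begin{proof}
A matroid of field type has rank $4$ with positive probability, and it then has $PG(2,q)$ as a minor.
Every line of $PG(2,q)$ has at least three points, so by the Sylvester--Gallai theorem it cannot be
represented over the reals.
\end{proof}

Finally, we show that Theorem~\ref{main} does not hold on finite ground sets. Fix $x\ge0$, and give
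weights to the loopless matroids on $[3]$ as follows. The matroid with no circuits has weight $1$, and so
does each of the three matroids with exactly one parallel pair. The matroid in which $[3]$ is a circuit
has weight $x$, and the matroid of rank $1$ has weight $2+x$. After normalization this is an exchangeable
law. Its increments are independent, with $X_1=1$ and with odds $1$ and $1/(2+x)$ for $X_2$ and $X_3$.

So on three elements the ratio of these two odds can be any real number that is at least $2$. In
Theorem~\ref{main}, if $u_1=1$ and $0<u_2,u_3<1$, the ratio is $2$ for the restaurant type and $q$ for the
field type. Hence for $x=4$ this law has no exchangeable extension to $\N$ with independent increments,
because there is no field with six elements.

\begin{thebibliography}{99}

\bibitem{B} M. K. Bennett. {\it Affine and Projective Geometry}. Wiley, 1995.

\bibitem{DRS} P. Doubilet, G.-C. Rota and R. Stanley. On the foundations of combinatorial theory VI: the
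idea of generating function. {\it Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol. II (1972),
267--318.

\bibitem{GO} A. Gnedin and G. Olshanski. A $q$-analogue of de Finetti's theorem. {\it Electron. J.
Combin.} 16 (2009), R78. arXiv:0905.0367.

\bibitem{G} C. Greene. A rank inequality for finite geometric lattices. {\it J. Combin. Theory} 9 (1970),
357--364.

\bibitem{GS} R. C. Griffiths and D. Span\`o. Record indices and age-ordered frequencies in exchangeable
Gibbs partitions. {\it Electron. J. Probab.} 12 (2007), 1101--1130.

\bibitem{KK} J. Kahn and J. P. S. Kung. Varieties of combinatorial geometries. {\it Trans. Amer. Math.
Soc.} 271 (1982), 485--499.

\bibitem{K} S. V. Kerov. {\it Asymptotic Representation Theory of the Symmetric Group and its
Applications in Analysis}. Amer. Math. Soc., 2003.

\bibitem{L} H. Lenz. Zur Begr\"undung der analytischen Geometrie. {\it S.-B. Math.-Nat. Kl. Bayer. Akad.
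Wiss.} (1954), 17--72.

\bibitem{N} \c S. Nacu. Increments of random partitions. {\it Combin. Probab. Comput.} 15 (2006),
589--595.

\bibitem{O} J. Oxley. {\it Matroid Theory}, 2nd edition. Oxford University Press, 2011.

\bibitem{P1} J. Pitman. Exchangeable and partially exchangeable random partitions. {\it Probab. Theory
Related Fields} 102 (1995), 145--158.

\bibitem{P2} J. Pitman. {\it Combinatorial Stochastic Processes}. Lecture Notes in Math. 1875, Springer,
2006.

\bibitem{S} U. Sasaki. Lattice theoretic characterization of an affine geometry of arbitrary dimensions.
{\it J. Sci. Hiroshima Univ. Ser. A} 16 (1952), 223--238.

\end{thebibliography}

\end{document}
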